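# Random-Effect Bandits with an Unknown Distribution: Bayes Optimality up to a Constant, and Its Exact Tail Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with Gaussian noise whose $K$ arm means are drawn independently from an unknown distribution. We give one algorithm that is told nothing about this distribution. For every log-concave distribution, every $K\le\infty$ and every horizon $n$, its Bayes regret is within a universal constant factor of that of the Bayes-optimal policy, which knows the distribution. The guarantee extends to nonparametric classes of heavy-tailed distributions with any tail exponent $\theta<1/2$. This threshold is exact: at $\theta=1/2$, no algorithm has a bounded ratio. The proof also gives a formula for the optimal Bayes regret up to constants. For infinitely many uniformly distributed means, it is $\Theta(\sqrt{n\log n\log\log n})$.

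## 1 INTRODUCTION

In a stochastic multi-armed bandit, an agent pulls one of $K$ arms in each of $n$ rounds and tries to earn as much as the best arm would (Lattimore and Szepesvári, 2020). If the arm means are drawn from a known prior, the best possible behavior is the Bayes-optimal policy. The prior tells this policy how many arms are worth trying and how quickly to abandon each of them. In practice, the prior is seldom available.

Zhu and Kveton (2022) therefore proposed *random-effect bandits*, where the means are drawn independently from an unknown distribution of finite variance. They bound the Bayes regret of their algorithm ReUCB by $\tilde O(\sqrt{Kn})$ when the distribution is Gaussian or bounded and its variance parameter is known. They give no lower bound. This leaves open the basic question about the model: *can an agent that does not know the distribution do nearly as well as the best agent that does?*

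Some condition is needed, because one cannot adapt to an unknown fraction of optimal arms (Zhu and Nowak, 2020; de Heide et al., 2021). We show that a weak condition on the shape of the distribution is enough, with no parametric model.

We make three contributions. First, we determine the optimal Bayes regret up to constants, for all $K$ and $n$, over classes that include every log-concave distribution and many heavy-tailed ones. Second, we attain this regret with a single algorithm whose only inputs are $K$, $n$ and the noise level (Theorem 3). Third, we find the exact tail exponent at which such adaptation becomes impossible (Theorem 4). It is the exponent at which a Pareto tail ceases to have finite variance.

## 2 RANDOM-EFFECT BANDITS

There are $K\in\{2,3,\dots\}\cup\{\infty\}$ arms. Their means $\mu_i$ are drawn independently from a distribution $G$ with density $g$. A pull of arm $i$ returns an independent $\mathcal N(\mu_i,1)$ reward. Any other known noise variance reduces to this case by scaling. Let $\mu_*=\sup_i\mu_i$, and assume that $G$ is bounded above if $K=\infty$. A policy $\pi$ that pulls arms $I_1,\dots,I_n$ has Bayes regret
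$$R_n(\pi)=\mathbb E\sum_{t=1}^n(\mu_*-\mu_{I_t}).$$
Our benchmark is $R_n^*=\inf_\pi R_n(\pi)$, where the policy may depend on $G$.

For $t\ge1$, define the quantile $U(t)$ by $\mathbb P(\mu_1>U(t))=1/(2t)$. Thus $U(1)$ is the median, and the best of $k$ arms lies near $U(k)$. We assume that $g$ is positive between $U(1)$ and $U(\infty)$, and put $a(t)=tU'(t)$. This is the inverse hazard rate at $U(t)$. It measures the gain from doubling the number of arms.

**Definition.** Let $\kappa\ge1$ and $\theta>0$. The distribution $G$ is *$(\kappa,\theta)$-regular* if
$$\frac1{\kappa\lambda}\le\frac{a(\lambda t)}{a(t)}\le\kappa\lambda^\theta\qquad\text{for all }t,\lambda\ge1,\tag{1}$$
and if $g\le\kappa/a(1)$ below the median and $\|(U(1)-\mu_1)_+\|_2\le\kappa a(1)$.

The left inequality in (1) says that the density is nonincreasing above the median, up to a factor $\kappa$. The right one says that the tail beyond any such quantile is no heavier than a Pareto tail of index $1/\theta$. Location and scale are unrestricted.

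Every log-concave density is $(2,1/4)$-regular. Finite Gaussian mixtures, lognormal distributions, and Student and Pareto distributions of finite variance are regular with some $\theta<1/2$ (Appendix A).

Except in Theorem 4 and its proof, $G$ is $(\kappa,\theta)$-regular with $\theta<1/2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\kappa$ and $\theta$.

Among $k$ arms, the typical gap at rank $i$ is $\Delta_i=\Delta_i(k)=U(2k)-U(k/i)$. Define $D(k)=U(2k)-U(1)$ and
$$H(k,b)=\sum_{i=1}^k\frac{\log(e+b\Delta_i/i)}{\Delta_i},\qquad F(k,b)=kD(k)+H(k,b),\qquad F(k)=F(k,na(k)).$$
We will see that $F(k)$ is the cost of exploring $k$ arms, while $na(k)$ is the benefit of doubling their number. The two cross at
$$k_n=\min\{k\ge1:F(k)>na(k)\}.$$
We also write $\varphi_b(x)=x\sqrt{\log(e+b/x)}$. The following facts are proved in Appendix A.

**Lemma 1.**

(a) For $1\le t\le t'$,
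$$a(t)+a(t')\lesssim U(2t')-U(t)\lesssim\min\{a(t)(t'/t)^\theta,\ a(t')t'/t\}.$$
In particular, $a(k)\lesssim\Delta_i\lesssim i\,a(k)$, and $\Delta_i\asymp D(k)$ for $i\ge k/2$.

(b) For integers $k\le k'$, $F(k)\lesssim(k/k')^{1-\theta}\log(ek'/k)F(k')$. Moreover, $F(k,\lambda b)\le(1+\log_+\lambda)F(k,b)$ and $\varphi_b(k)\lesssim F(k,b)$.

(c) Let $\mu_{(1)}>\dots>\mu_{(k)}$ be $k$ sorted draws from $G$. There are functions $\Gamma$ and $\Xi\ge1$ of these draws, with $\|\Gamma\|_2+\|\Xi\|_8\lesssim1$, such that
$$|\mu_{(i)}-U(k)|\le i^3\Gamma a(k)\ \text{ for all }i,\qquad \mu_{(\rho)}-\mu_{(i)}\ge\frac{\Delta_i}{\rho^5\Xi}\ \text{ for all }i\ge\rho+9.$$
For $k\ge2$, also $\mathbb P(\mu_{(1)}-\mu_{(2)}\le x)\lesssim x/a(k)$.

## 3 MODEL ESTIMATION

We do not estimate all of $G$. It is enough to estimate the scale $a(k)$, provided that this costs no more regret than finding a good arm among $k$. The *shortfall below $z$* of a set of pulls is the sum of $(z-\mu_{I_t})_+$ over them.

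### 3.1 Finding a Good Arm

The procedure $\mathrm{Knockout}(\mathcal A,s)$ is a tournament on a set of arms $\mathcal A$. Pad $\mathcal A$ to a power of two by listing some arms twice. At level $h=0,1,\dots$, pair the remaining entries and pull each $\lceil s(3/2)^h\rceil$ times. From each pair, keep the entry with the larger sample mean.

This takes $O(s|\mathcal A|)$ pulls and has two further properties.

**(K1)** The winner is within $W/\sqrt s$ of the best mean in $\mathcal A$, where $W=\sqrt2\sum_h(2/3)^{h/2}|Z_h|$ and the $Z_h$ are standard normal. Indeed, along the path from the best arm to the root, each match lowers the mean by at most the noise in that match.

**(K2)** Fix $z$ and let $\Sigma=\sum_{i\in\mathcal A}(z-\mu_i)_+$. The expected shortfall below $z$ is $O(s\Sigma)$, and $\mathbb E(z-\mu_{\rm winner})_+\le2\Sigma/|\mathcal A|$. Indeed, the better arm wins each match with probability at least $1/2$. So the expected average of $(z-\mu_i)_+$ over the remaining entries never increases.

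### 3.2 Estimating $a(k)$

The procedure $\mathrm{Screen}(\mathcal A_0,b)$ takes $k\ge10$ arms and a budget $b\ge1$. Let $c_0$ be a large absolute constant and $m_{-1}=-\infty$. Phase $j=0,1,\dots$ uses fresh samples and runs as follows, with $N_j=|\mathcal A_j|$.

1. If $N_j<10$, stop. The arms in $\mathcal A_j$ are the *survivors*.
2. Set $L_j=\log(e+b/(2^jN_j))$ and $\varepsilon_j=c_02^{-j}\sqrt{L_j}$. The *charge* of the phase is $B_j=4^jN_j\varepsilon_j=c_0\varphi_b(2^jN_j)$. If $B_0+\dots+B_j>b$, *abort*.
3. For $l=1,\dots,10$, let $p_{j,l}=\mathrm{Knockout}(\mathcal A_j\setminus\{p_{j,1},\dots,p_{j,l-1}\},4^j)$. Pull it $4^jN_j$ times, with sample mean $Y_{j,l}$.
4. Set the threshold $m_j=\max\{m_{j-1},Y_{j,1}-\varepsilon_j\}$.
5. Pull each $i\in\mathcal A_j$ exactly $4^j$ times, with sample mean $X_{j,i}$. Set $\mathcal A_{j+1}=\{i\in\mathcal A_j:X_{j,i}+\varepsilon_j\ge m_j\}$.

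If it does not abort, the procedure returns the survivors, the *winner* (the arm $p_{j,1}$ that set the final threshold), and
$$\hat a=\min_j\Big(m_j+2\varepsilon_j-\min_lY_{j,l}\Big),\qquad S=k+\sum_i|Y_{0,1}-X_{0,i}|.$$
Here $\hat a$ estimates $a(k)$, and $S$ measures the cost of pulling every arm once.

**Proposition 2.** Condition on the $k$ means, so that $\Gamma$ and $\Xi$ are fixed, and write $a=a(k)$. Let $\tau$ be the number of pulls. Let $B$ be the sum of all charges, including one that causes an abort. There is a random rank $Q$ with $\mathbb P(Q>\rho)=O(e^{-\rho/2})$ such that the following hold.

(a) $\|B\|_6\lesssim\Xi\,(\varphi_b(k)+H(k,b))\lesssim\Xi F(k,b)$ and $\|\tau\|_2\lesssim\Xi^2F(k,b)/a$.

(b) The probability of aborting or eliminating the best arm is at most $\min\{1,3(\|B\|_6/b)^6\}$.

(c) For every $z$, the expected shortfall below $z$ of the first $n$ pulls is
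$$\lesssim\sum_i(z-\mu_i)_++\mathbb E\min\{B,b\}+\mathbb E\big[\min\{\tau,n\}(z-\mu_{(Q)})_+\big].$$

(d) On the event of no abort, $\|1/\hat a\|_6\lesssim\Xi/a$, and for an absolute constant $C_0$,
$$\|\hat a\|_2+\|(U(k)-\mu_{\rm winner})_+\|_2\le C_0(\Gamma a+1/b).$$

(e) On the event of no abort, $\|S\|_2\lesssim k+\sum_i(\mu_{(1)}-\mu_{(i)})$ and $\mathbb E[kD(k)/S]\lesssim\Xi$.

In (d) and (e), the variables inside the norms and expectations are set to zero after an abort. The proof is in Appendix B.

## 4 ALGORITHM

The algorithm screens larger and larger blocks of new arms. The budget for each block is the benefit $n\hat a$ estimated from the previous block. To *commit* means to pull the current champion in all remaining rounds. Let $b_{\min}=c_1\sqrt n$, where $c_1\ge1$ is an absolute constant with $c_1^2\ge8C_0$.

**Algorithm EBE (empirical Bayes elimination).** If $K<10$, run MOSS on all arms. Otherwise, let arm 1 be the champion and set $b_0=b_{\min}$.

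1. For $\ell=0,1,\dots$, while at least $k_\ell=10\cdot2^\ell$ arms are unused, run *stage $\ell$*:
   - Run Screen on the next $k_\ell$ unused arms with budget $b_\ell$. If it aborts, commit.
   - Make its winner the champion and set $b_{\ell+1}=n\hat a$.
   - If $b_{\ell+1}<b_{\min}$, or if $\ell\ge1$ and $S>b_\ell$, commit.
2. In the *final stage* $\bar\ell$, run Screen on all $k_{\bar\ell}:=K$ arms with budget $b_{\bar\ell}$. If it aborts, commit. Otherwise, run MOSS on the survivors and the champion.

Play ends after $n$ pulls. By MOSS (Audibert and Bubeck, 2009) we mean the policy whose index, for an arm with $s$ pulls, is the sample mean plus $\sqrt{4\log_+(n/s)/s}$. On at most ten arms with gaps $\gamma_i$ and smallest positive gap $\gamma$, its regret is (Appendix C)
$$O\Big(\sum_i\gamma_i+\min\{\sqrt n,\ \log(e+n\gamma^2)/\gamma\}\Big).\tag{2}$$

### 4.1 Related Algorithm Designs

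Several ingredients come from earlier work. Tournaments with growing sample sizes go back to Feige et al. (1994) and Even-Dar et al. (2006). Eliminating against an approximately best arm is due to Karnin et al. (2013). Chen et al. (2017) allocate error probability to each phase in proportion to its cost, and Lattimore (2018) lets confidence levels depend on the number of competing arms. Zhu and Nowak (2020) run MOSS on subsets of geometrically varying size. The empirical CBT algorithm of Chan and Hu (2018) balances the loss so far against the horizon.

The new element is that one estimate, $n\hat a$, sets both the number of arms and every confidence level. Discarding the best arm costs about $na(k)$, because a replacement lies within $a(k)$ of it. The same quantity is the value of looking at more arms. ReUCB, in comparison, learns the center of the distribution and pulls every arm.

## 5 REGRET ANALYSIS

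Define
$$\Psi=\begin{cases}F(K)+\dfrac{\log^2(e+na(K)^2)}{a(K)},&K<k_n,\\[2mm] n\,\big(U(2K)-U(k_n)\big),&K\ge k_n.\end{cases}$$

**Theorem 3.** For every $\kappa\ge1$ and $\theta\in(0,1/2)$ there are $c,C>0$ such that, for every $(\kappa,\theta)$-regular $G$, every $2\le K\le\infty$ and every $n\ge1$,
$$c\,\Psi\le R_n^*\le R_n(\mathrm{EBE})\le C\,\Psi.$$
In particular, $R_n(\mathrm{EBE})/R_n^*$ is bounded by one universal constant over all log-concave $G$, all $K$ and all $n$.

**Theorem 4.** There is an absolute $c>0$ such that the following holds for all large $n$ and all $n\le K\le\infty$. For every policy $\pi$, some $(1,1/2)$-regular $G$ supported in $[0,3/2]$ satisfies
$$R_n(\pi)\ge c\,(\log\log n)^{1/4}R_n^*.$$

Hence, for every $\kappa\ge1$, **the $(\kappa,\theta)$-regular class admits a policy with a bounded ratio to the Bayes optimum if and only if $\theta<1/2$.** EBE does not need to know $\kappa$ or $\theta$.

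### 5.1 Discussion

For fixed $K$ and $n\to\infty$, the formula recovers the $\log^2n$ order of Lai (1987). Atsidakou et al. (2023) prove finite-time upper bounds for known priors, and point out that finite-time logarithmic lower bounds are missing. Theorem 3 supplies them for i.i.d. regular priors, with the right dependence on $K$ and $G$. Sellke and Valiant (2026) show that Thompson sampling is within a factor two of the Bayes optimum. Their result uses the true prior and counts mistakes rather than regret.

The literature on many-armed bandits studies priors that behave like a power near their endpoint $x_*$. Let $G$ have bounded support and bounded density, with $g(x)\asymp(x_*-x)^{\beta-1}$ above the median for some $\beta\ge1$. Then $a(k)\asymp k^{-1/\beta}$ and $\Delta_i\asymp(i/k)^{1/\beta}$. So $F(k)\asymp k\log(ek)\log(e+n/k^2)$ for $\beta=1$, and $F(k)\asymp k\log(e+nk^{-1-1/\beta})$ for $\beta>1$. For large $n$, Theorem 3 gives these orders.

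| | $k_n$ | $R_n^*$ for $K<k_n$ | $R_n^*$ for $K\ge k_n$ |
|---|---|---|---|
| $\beta=1$ | $\sqrt{n/(\log n\log\log n)}$ | $K\log n\,\log(n/K^2)$ | $\sqrt{n\log n\log\log n}$ |
| $\beta>1$ | $n^{\beta/(\beta+1)}$ | $K\log(e+nK^{-1-1/\beta})+K^{1/\beta}\log^2n$ | $n^{\beta/(\beta+1)}$ |

Wang et al. (2008) and Bayati et al. (2020) obtain the many-armed rates up to logarithmic factors, with algorithms tuned to $\beta$. Sharp constants are known when the noise vanishes at the best possible mean, as it does for Bernoulli arms with means near one (Berry et al., 1997; Bonald and Proutière, 2013; Chan and Hu, 2018). For an unknown prior, Chan and Hu analyze an idealized algorithm to which the means are revealed. Aziz et al. (2018) note the lack of any algorithm that provably adapts to a general unknown distribution for cumulative regret.

### 5.2 Proof of Theorem 3: Lower Bound

We start with one arm. For a stopping time $T\le n$ of i.i.d. $\mathcal N(x,1)$ samples, write $w(x)=\mathbb E_xT$. The use of time windows below follows the gap-entropy lower bound for best-arm identification of Chen et al. (2017). That theory was completed by Aronow et al. (2026) and Yao et al. (2026).

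**Lemma 5.** If $\delta=1-w(x)/n\le1/100$, then for all $\epsilon_1,\dots,\epsilon_k,b>0$,
$$\sum_i\epsilon_iw(x-\epsilon_i)+b\delta\ \gtrsim\ \sum_i\epsilon_i+\min\Big\{\sum_i\frac{\log(e+b\epsilon_i/i)}{\epsilon_i},\ n\min_i\epsilon_i\Big\}.$$

*Proof.* The probability of $T\ge1$ does not depend on the mean and is at least $w(x)/n$. So $w\ge0.99$ everywhere, which gives the first term. For the second, we may assume that $w(x-\epsilon_i)<n/4$ for all $i$.

Fix $i$ and put $\epsilon=\epsilon_i$, $y=x-\epsilon$ and $v=\epsilon^2w(y)$. By Cauchy–Schwarz, an event $E$ determined by the first $s$ samples satisfies $\mathbb P_y(E)^2\le e^{s\epsilon^2}\mathbb P_x(E)$. Since $\mathbb P_x(T\le n/2)\le2\delta$,
$$\mathbb P_y(T\le\min\{\epsilon^{-2},n/2\})\le\sqrt{2e\delta}\le1/4.$$
By Markov's inequality, $E=\{\epsilon^{-2}<T\le2w(y)\}$ therefore has $\mathbb P_y(E)\ge1/4$. Hence $v>1/2$ and $\mathbb P_x(E)\ge e^{-2v}/16$.

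For $j\in\mathbb Z$, let $\delta_j=\mathbb E_x[4^j/T;\ 4^{j-1}<T\le n/2]$. Summing a geometric series gives $\sum_j\delta_j\le11\delta$. Say that $i$ is in class $j$ if $2^{-j}\le\epsilon_i<2^{1-j}$. Then $\delta_j\ge\mathbb P_x(E)/(2v)\ge e^{-3v}/32$, and so $v+z\delta_j\gtrsim\log(e+z)$ for all $z>0$. If class $j$ has $M_j$ members, the choice $z=b\epsilon_i/M_j$ gives
$$\epsilon_iw(x-\epsilon_i)+b\delta_j/M_j\gtrsim\log(e+b\epsilon_i/M_j)/\epsilon_i.$$
Sum over $i$. We may replace $M_j$ by $i$ inside the logarithm, because the sum of $\log_+(M_j/i)$ over class $j$ is at most $M_j$. ∎

Now fix a policy, and let $T_i$ count its pulls of arm $i$. Condition on its internal randomness and on the means and reward sequences of the other arms. Then $T_i$ is a stopping time for arm $i$, whose mean still has law $G$.

For an integer $k$, put $y_i(u)=U(k/(i-u))$ for $i\le k$ and $u\in[0,1/4]$. By (1) and a change of variables, for every $f\ge0$,
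$$U(2k)-y_i(u)\asymp\Delta_i(k),\qquad\int f\,dG\ge\frac1{2k}\int_0^{1/4}\sum_{i\le k}f(y_i(u))\,du.\tag{3}$$

**Step 1: few arms.** For finite $K$ and $a=a(K)$, we show that
$$R_n^*\gtrsim\min\{F(K)+a^{-1}\log^2(e+na^2),\ na\}.\tag{4}$$
Let $\mu^*_{-i}$ be the best mean other than $\mu_i$. The realized regret equals $\sum_i(\mu^*_{-i}-\mu_i)_+T_i$, and it is at least $\sum_i(\mu_i-\mu^*_{-i})_+(n-T_i)$. With probability $\gtrsim1$, $m=\mu^*_{-i}$ lies in $[U(2K),U(4K)]$. So it suffices to bound from below, for such $m$ and any stopping time,
$$V=K\int\big[(m-y)_+w(y)+(y-m)_+(n-w(y))\big]\,dG(y).$$

Let $x$ maximize $w$ on $[U(8K),U(16K)]$, and put $\delta=1-w(x)/n$. Then $V\gtrsim na\delta$, so we may assume $\delta\le1/100$. Take $k=K$ in (3), so that $m-y_i(u)\asymp x-y_i(u)\asymp\Delta_i$. Apply Lemma 5 with $\epsilon_i=x-y_i(u)$ and $b=na$, and integrate over $u$. This gives $V\gtrsim\min\{F(K),na\}$.

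Next, $g\asymp1/(Ka)$ on $[m-ca,m+ca]$ for a small constant $c$. Lemma 5 with $k=1$, $x=m+\epsilon$, $\epsilon_1=2\epsilon$ and $b=n\epsilon$ gives
$$\epsilon w(m-\epsilon)+\epsilon(n-w(m+\epsilon))\gtrsim\min\{\log(e+n\epsilon^2)/\epsilon,\ n\epsilon\}.$$
This is also true, trivially, when the hypothesis of the lemma fails. Integrating over $0<\epsilon<ca$ gives $V\gtrsim\min\{a^{-1}\log^2(e+na^2),na\}$, and (4) follows.

If $K<k_n$, then $na\ge F(K)\gtrsim1/a$. Hence $\Psi\lesssim na$, and (4) gives $R_n^*\gtrsim\Psi$. If $K\ge k_n$ and $K/k_n$ is bounded by a constant, then $F(K)\gtrsim F(k_n)>na(k_n)\asymp na\asymp\Psi$, and (4) again suffices.

**Step 2: many arms.** Write $k=k_n$, $a=a(k)$ and $h=U(2K)-U(k)$, so that $\Psi=nh$. Assume $K\ge AA'k$, where we choose first $A\ge2$ and then $A'\ge4$ to be large constants. Define $k''$ by $U(k'')=U(k)+h/2$, and set
$$k'=\max\{A'k,\min\{K/A,k''\}\},\qquad m=U(k'),\qquad\bar x=U(AK).$$
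Then $k'\le K/A$. With subscripts marking extra dependence of the constants, Lemma 1(a) gives
$$\bar x-U(k)\lesssim_Ah\lesssim_Am-U(k)\lesssim a\cdot(k'/k)^\theta,\qquad h\lesssim_{A'}U(2K)-m.\tag{5}$$
For the second inequality, either $k'\ge k''$, or $k'=K/A$ and $U(2K)-m\lesssim_Aa(k')\lesssim m-U(k)$. For the last one, either $k'\le k''$, or $k'=A'k$ and $m-U(k)\lesssim_{A'}a(k')\lesssim U(2K)-m$.

We claim that, for large $A'$, every stopping time $T\le n$ satisfies
$$\int_{y\le\bar x}(y-m)w(y)\,dG(y)\le0.\tag{6}$$
Let $x$ maximize $w$ on $[m,\bar x]$. We may assume $\bar w=w(x)>0$. The positive part of the integral is $\lesssim_Ah\bar w/k'$.

For the negative part, put $\epsilon_i=x-y_i(u)$. By (3) and (5), $m-y_i(u)\asymp_A\epsilon_i\asymp_A\Delta_i+h$. Thus $\Delta_i\lesssim\epsilon_i\le\lambda\Delta_i$ for some $\lambda\ge1$ with $\lambda\asymp_Ah/a$. Take $b=na/\lambda$. Since $\log(e+c\epsilon)/\epsilon$ decreases in $\epsilon$, the right side of Lemma 5 is $\gtrsim\min\{F(k)/\lambda,na\}\ge b$.

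To meet the hypothesis of the lemma, run $T$ on fresh samples $r=\lceil Cn/\bar w\rceil$ times in succession, and truncate the total at $n$. The new stopping time has mean at most $rw(y)$ under every $y$. Since $\mathrm{Var}_xT\le n\bar w$, Chebyshev's inequality shows that it has $\delta\le4/C$ at $x$. For a large constant $C$, the term $b\delta$ is absorbed, and we get
$$\sum_i\epsilon_iw(y_i(u))\gtrsim b/r\gtrsim a\bar w/\lambda.$$
By (3), the negative part is $\gtrsim_Aa^2\bar w/(kh)$. By (5), its ratio to the positive part is
$$\gtrsim_A(a/h)^2\,k'/k\gtrsim_A(k'/k)^{1-2\theta}\ge(A')^{1-2\theta}.$$
As $\theta<1/2$, this proves (6).

Summing (6) over the arms and using (1),
$$\mathbb E\sum_t(\mu_{I_t}-m)\le nK\,\mathbb E[\mu_1-m;\ \mu_1>\bar x]\lesssim\frac nA\big(\bar x-m+a(AK)\big)\lesssim nA^{\theta-1}(U(2K)-m).$$
Also $\mathbb P(\mu_*\ge U(2K))\ge1/5$ and $\mathbb P(\mu_*<m)\le e^{-A/2}$. By Lemma 1(c) and Cauchy–Schwarz,
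$$\mathbb E(\mu_*-m)\ge(1/5-Ce^{-A/4})(U(2K)-m).$$
For large $A$, the regret is therefore $\gtrsim n(U(2K)-m)\gtrsim\Psi$. If $K=\infty$, then $\mu_*=\bar x=U(\infty)$, and (6) gives this directly. ∎

### 5.3 Proof of Theorem 3: Upper Bound

Let $\gamma=\mu_{(1)}-\mu_{(2)}$ be the top gap among all $K<\infty$ arms. Lemma 1(c) gives
$$\mathbb E\min\{\sqrt n,\log(e+n\gamma^2)/\gamma\}\lesssim\frac{\log^2(e+na(K)^2)}{a(K)},\qquad\Big\|\sum_{i\le k}(\mu_{(1)}-\mu_{(i)})\Big\|_2\lesssim kD(k).\tag{7}$$
The second bound holds for any $k$ draws and uses $\|(U(k)-\mu_1)_+\|_2\lesssim D(k)$.

Suppose first that $K<10$. If $K<k_n$, then (2) and (7) prove the theorem. If $K\ge k_n$, the trivial bound $n\,\mathbb E(\mu_{(1)}-\mu_{(K)})\lesssim na(K)$ does.

From now on $K\ge10$, and we let the stages run without regard to the horizon. Let $P_\ell$ be the probability that stage $\ell$ begins, with $P_\ell=1$ for $\ell<0$. All variables of a stage, including $b_\ell$ and $1/b_\ell$, count as zero if it does not begin. Write $a_\ell=a(k_\ell)$. Consecutive values of $k_\ell$ differ by a factor between 1 and 4.

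Every block before the final stage is independent of the past, and its budget is at least $b_{\min}$. Proposition 2(d) therefore gives
$$\mathbb Eb_{\ell+1}\le P_\ell\,(Cna_\ell+C_0n/b_{\min}),\qquad\|1/b_{\ell+1}\|_6\lesssim1/(na_\ell).\tag{8}$$
Stage $\ell+1$ begins only if $b_{\ell+1}\ge b_{\min}$ and, for $\ell\ge1$, only if $S\le b_\ell$. By Markov's inequality and Proposition 2(e),
$$P_{\ell+1}\le P_\ell\big(\tfrac18+C_1\sqrt n\,a_\ell\big),\qquad\text{and for }\ell\ge1,\quad P_{\ell+1}k_\ell D(k_\ell)\lesssim\mathbb Eb_\ell.\tag{9}$$
Let $u_\ell$ be the mean of the champion after stage $\ell$. The champion is the winner of stage $\ell$ or $\ell-1$, or possibly arm 1 if $\ell=0$. So
$$\mathbb E(U(k_\ell)-u_\ell)_+^p\lesssim P_{\ell-1}(a_\ell+n^{-1/2})^p,\qquad p=1,2.\tag{10}$$

Set $z=\mu_*$ if $K<k_n$, and $z=U(k_n)$ otherwise. In both cases $n\,\mathbb E(\mu_*-z)_+\lesssim\Psi$. It remains to bound the expected shortfall below $z$. We assign the cost of a commitment, or of MOSS, to the stage that starts it.

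**Early stages, with $k_\ell<k_n$.** Let $k^*=\min\{K,k_n-1\}$, so that $F(k^*)\lesssim\Psi$. Write $F_\ell=F(k_\ell)$ and $\omega_\ell=(k^*/k_\ell)^\theta$. By Lemma 1, $\|(z-U(k_\ell))_+\|_2\lesssim a_\ell\omega_\ell$.

Since $na_\ell\ge F_\ell\gtrsim a_\ell+1/a_\ell$, we have $\sqrt n\lesssim na_\ell$. Thus $\mathbb Eb_\ell\lesssim na_\ell$, and Lemma 1(b) gives $\|F(k_\ell,b_\ell)\|_6\lesssim F_\ell$. Apply Proposition 2(a,c) conditionally on all means and on the past, and then use Hölder's inequality. The shortfall during Screen is
$$\lesssim k_\ell\big(D(k_\ell)+a_\ell\omega_\ell\big)+F_\ell+\|\Xi\|_8^2\,\|F(k_\ell,b_\ell)\|_4\,\big(\omega_\ell+\|\Gamma\|_2\big)\lesssim F_\ell\omega_\ell.$$

Say that the stage *fails* if EBE commits in it, or if it is the final stage and eliminates the best arm. We claim that
$$\mathbb P(\text{stage }\ell\text{ fails})\lesssim\big(F_\ell/(na_\ell)\big)^2.\tag{11}$$
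There are four cases.

- For $\ell\ge1$, Proposition 2(a,b) bounds the probability of aborting or eliminating the best arm by a constant times $\mathbb E(\Xi F(k_\ell,b_\ell)/b_\ell)^2$. Apply Hölder's inequality and (8).
- For $\ell=0$, we have $(\varphi_{b_0}(10)+H(10,b_0))/b_0\lesssim n^{-1/3}+(na_0^2)^{-1/3}$. An abort thus has probability $\lesssim n^{-2}+(na_0^2)^{-2}$.
- The event $n\hat a<b_{\min}$ has probability $\lesssim(na_\ell^2)^{-2}$, by the fourth moment of $1/\hat a$.
- For $1\le\ell<\bar\ell$, the event $S>b_\ell$ has probability at most $\mathbb E(S/b_\ell)^2\lesssim F_\ell^2\,\mathbb Eb_\ell^{-2}$. This uses Proposition 2(e), (7) and the independence of the new block.

Each bound is at most a constant times the right side of (11).

After a failure, the remaining shortfall is at most $n(z-u_\ell)_+$, plus the regret of MOSS on its own arms if it is run. By (10), (11) and Cauchy–Schwarz, the first term contributes $\lesssim F_\ell\omega_\ell$.

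If the final stage is early, then (2) and (7) bound the expected regret of MOSS by a constant times
$$KD(K)+\frac{\log^2(e+na(K)^2)}{a(K)}+\sqrt n\,\mathbb P(\text{stage }\bar\ell\text{ fails})\lesssim\Psi.$$
Finally, Lemma 1(b) and $\theta<1/2$ give
$$\sum_{\ell\text{ early}}F_\ell\omega_\ell\lesssim F(k^*)\sum_{\ell\text{ early}}(k_\ell/k^*)^{1-2\theta}\log(ek^*/k_\ell)\lesssim\Psi.$$

**Late stages, with $k_\ell\ge k_n$.** These exist only if $K\ge k_n$. Now $z\le U(k_\ell)$, so we bound the shortfall below $U(k_\ell)$.

Let $J_\ell$ be the expectation of $\sum_i(U(k_\ell)-\mu_i)_+$ over the arms of the stage, on the event that it begins. For $\ell<\bar\ell$, independence gives $J_\ell\lesssim P_\ell k_\ell D(k_\ell)$. In the final stage, the sum has mean $\lesssim KD(K)$ and variance $\lesssim KD(K)^2$. Hence
$$J_{\bar\ell}\lesssim\big(P_{\bar\ell}K+\sqrt{P_{\bar\ell}K}\big)D(K)\lesssim P_{\bar\ell}KD(K)+D(K).$$
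Here $D(K)\lesssim\Psi$, because $U(k_n)-U(1)$ is zero if $k_n=1$ and at most $F(k_n-1)\lesssim\Psi$ otherwise.

By Proposition 2(c), (10) and (2), the whole cost of stage $\ell$ is
$$\lesssim J_\ell+\mathbb Eb_\ell+na_\ell+P_{\ell-1}\sqrt n.$$
By (8) and (9), this is $\lesssim na_\ell+P_{\ell-2}\sqrt n$, apart from the single term $D(K)$. For $\ell\le1$ we use $k_\ell D(k_\ell)\lesssim a_\ell$ directly.

For any late stage $\ell_0$, Lemma 1(a) gives $n\sum_{\ell\ge\ell_0}a_\ell\lesssim\Psi$, and (9) gives $\sum_{\ell\ge\ell_0}P_\ell\lesssim1+\sqrt n\sum_{\ell\ge\ell_0}a_\ell$. So the stages from $\ell_0$ on cost $\lesssim\Psi+\sqrt n$ in total.

If $k_n\ge2$, then $\sqrt n\lesssim na(k_n-1)\lesssim\Psi$, and we take $\ell_0$ to be the first late stage.

If $k_n=1$, all stages are late and $z=U(1)$. Let $\ell_0$ be the first stage with $C_1\sqrt n\,a_\ell>1/8$, or $\infty$ if there is none. If it is finite, then $\sqrt n\lesssim na_{\ell_0}\lesssim\Psi$. A stage $\ell<\ell_0$ has $P_\ell\le4^{-\ell}$ by (9), and it involves only the first $2k_\ell$ arms. By Cauchy–Schwarz, its shortfall is at most
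$$n\sqrt{2k_\ell P_\ell}\,\kappa a(1)\lesssim2^{-\ell/2}na(1).$$
These terms sum to $\lesssim\Psi$. ∎

### 5.4 Proof of Theorem 4

We truncate a Pareto tail at an unknown point $x$. A policy with small regret must locate $x$, and we show that no policy gathers enough information to do so. All constants in this section are absolute.

Let $A=c\log\log n$ for a small constant $c$, and put $s^2=A/n$. Let $\bar G$ have density $1/(2s)$ on $[0,s]$ and $s^2/y^3$ for $y>s$. Let $\mathcal X$ be the set of powers of 4 in $[n^{-1/4},1]$, so that $|\mathcal X|\asymp\log n$. For $x\in\mathcal X$, let $G_x$ agree with $\bar G$ on $[0,x]$ and have density $s^2/x^3$ on $[x,3x/2]$.

For $G_x$, the function $a(t)$ equals $s\sqrt t/2$ up to $t=x^2/s^2$ and then decreases in proportion to $1/t$. So $G_x$ is $(1,1/2)$-regular. Also $dG_x/d\bar G\le27/8$.

**The Bayes optimum.** The density of $G_x$ is at least $s^2/x^3$ on its support. So the best of $k$ arms is within $x^3/(s^2k)$ of $3x/2$ in expectation. Run Knockout on $\lceil A^{1/4}x^2/s^2\rceil\le n$ arms with sample size $\lceil A^{1/2}/x^2\rceil$, and commit to the winner. This takes $O(nA^{-1/4})$ pulls. By (K1), the expected gap of the winner is $O(xA^{-1/4})$. Hence
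$$R_n^*\lesssim nxA^{-1/4}.\tag{12}$$

**Information from one arm.** Fix a stopping time $T\le n$, a point $y\in[0,s]$, and $G\in\{G_x,\bar G\}$. Let $\mathbb P_G$ be the law of the stopped sample when the mean is drawn from $G$. We show that the squared Hellinger distance satisfies
$$d_H^2(\mathbb P_G,\mathbb P_y)\lesssim s^2\,\mathbb E_yT.\tag{13}$$

Let $\nu$ be the law of $\mu-y$. It satisfies $\nu(|z|>r)\le2s^2/r^2$. Under $\mathbb P_y$, embed the centered partial sums in a Brownian motion $(Z_t)$. The likelihood ratio is $\Lambda=\int e^{zZ_T-z^2T/2}\,d\nu(z)$.

Let $\zeta_z$ be the smaller of $z^{-2}$ and the first time that $|zZ_t|=1$. Put $M_z=e^{zZ_t-z^2t/2}-1$ at $t=T\wedge\zeta_z$. Then
$$\Lambda\ge1+M-eN,\qquad\text{where }M=\int M_z\,d\nu(z),\quad N=\nu\{z:\zeta_z<T\}.$$
We have $\mathbb EM=0$. By Itô's isometry, $\mathbb EM_z^2\le e^2z^2\,\mathbb ET$. Since $\int|z|\,d\nu\lesssim s$, Minkowski's inequality gives $\mathbb EM^2\lesssim s^2\,\mathbb ET$.

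The fourth-moment Burkholder–Davis–Gundy inequality, at time $T\wedge z^{-2}$, gives $\mathbb P(\zeta_z<T)\lesssim\mathbb E\min\{1,T^2z^4\}$. The tail bound on $\nu$ then gives $\mathbb EN\lesssim s^2\,\mathbb ET$.

Finally, $\sqrt{(1+v)_+}\ge1+v/2-v^2/2$ for all real $v$, and $N^2\le N$. So $1-\mathbb E\sqrt\Lambda\lesssim\mathbb EM^2+\mathbb EN$, which proves (13).

**Information from all arms.** Since $G_x[0,s]=1/2$, we can choose $y\in[0,s]$ with $\mathbb E_yT\le2\,\mathbb E_{G_x}T$. When the density ratio is bounded above, the KL divergence is at most a constant times $d_H^2$. So (13) and the triangle inequality give
$$\mathrm{KL}(\mathbb P_{G_x}\|\mathbb P_{\bar G})\lesssim s^2\,\mathbb E_{G_x}T.$$
The likelihood ratio of the whole bandit history is a product over arms. Given the other arms and the randomness of the policy, each $T_i$ is a stopping time. Thus the KL divergence from the history under $G_x$ to the history under $\bar G$ is $\lesssim s^2n=A$.

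Suppose that $R_n(\pi)\le nx/16$ under every $G_x$. Since $K\ge n$, we have $\mathbb E(3x/2-\mu_*)\le x/A\le x/16$. By the inequalities of Markov and Chebyshev, the average observed reward lies in $[3x/4,7x/4]$ with probability at least $1/2$. These intervals are disjoint for $x\in\mathcal X$. Fano's inequality now gives $\frac12\log|\mathcal X|-\log2\lesssim A$, which is false for small $c$ and large $n$.

So $R_n(\pi)>nx/16$ for some $x$, and (12) completes the proof. ∎

## 6 CONCLUSIONS

In a random-effect bandit with a regular distribution, knowing the distribution is worth only a constant factor in regret, for any number of arms and any horizon. This holds uniformly over the class exactly when the tail exponent is below $1/2$.

The results have limits. EBE uses the horizon and the noise variance, and the noise is Gaussian. Densities that blow up at their endpoint ($\beta<1$) are not covered. The constants are not optimized, and we make no claim about empirical performance. The exact growth of the ratio at $\theta=1/2$ remains open.

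## A Regular Distributions and Proof of Lemma 1

**Examples.** If $g$ is log-concave, then $I(u)=g(G^{-1}(1-u))$ is nonnegative and concave on $(0,1)$. Also $a(t)=u/I(u)$ at $u=1/(2t)$. For $u\le1/2$, concavity gives $I(u)/\lambda\le I(u/\lambda)\le2I(u)$. Hence $1/(2\lambda)\le a(\lambda t)/a(t)\le1$.

For $u\ge1/2$, concavity gives $(1-u)/a(1)\le I(u)\le1/a(1)$. This bounds the density below the median. It also gives $U(1)-G^{-1}(v)\le a(1)\log(1/(2v))$ for $v\le1/2$, and so $\|(U(1)-\mu_1)_+\|_2\le a(1)$.

In the other examples of Section 2, the density is bounded and the variance is finite. The function $a$ is positive, continuous and regularly varying with index in $[0,1/2)$, so Potter's bounds give (1).

**Part (a).** Apply (1) to $U(2t')-U(t)=\int_t^{2t'}a(u)\,du/u$.

**Part (b).** We use $\log(e+\lambda x)\le(1+\log_+\lambda)\log(e+x)$, which already gives the second claim.

For the first claim, let $\lambda=\lfloor k'/k\rfloor$. To each $i\le k$ assign the $\lambda$ ranks $i'\in(\lambda(i-1),\lambda i]$. They satisfy
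$$\Delta_{i'}(k')\le U(2k')-U(k/i)\lesssim\lambda^\theta\Delta_i(k).$$
Since $\log(e+cx)/x$ decreases in $x$ and $a(k')\gtrsim a(k)/\lambda$, term $i'$ of $H(k',na(k'))$ is at least a constant times term $i$ of $H(k,na(k))$ divided by $\lambda^\theta\log(e\lambda)$. Summing, and using $k'D(k')\ge\lambda kD(k)$, proves the claim.

For the third claim, put $l_i=\log(e+b\Delta_i/i)$. Then
$$\sqrt{\log(e+b/k)}\le\sqrt{l_i}+\sqrt{\log_+(1/\Delta_i)}\le\Delta_i+2l_i/\Delta_i,$$
and we sum over $i$.

**Part (c).** For $0<s<2k$, let $q(s)$ be the point with upper tail probability $s/(2k)$. Thus $q(s)=U(k/s)$ for $s\le k$. By (1), and by the density bound when $s>k$,
$$q\text{ decreases at rate}\gtrsim a(k)/(1+s)^2.\tag{14}$$
Write $\mu_{(i)}=q(s_i)$, where $s_1<\dots<s_k$ are sorted uniform points of $(0,2k)$.

*Location.* We have $(\mu_{(i)}-U(k))_+\lesssim a(k)s_1^{-\theta}$. Since $\mathbb P(s_1\le x)\le x/2$ and $2\theta<1$, its $L^2$ norm is $\lesssim a(k)$. In the other direction,
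$$(U(k)-\mu_{(i)})_+\lesssim a(k)s_i+\mathbf 1\{s_i>k\}\max_l(U(1)-\mu_l)_+.$$
Here $\|s_i\|_2\lesssim i$. The last term has second moment at most $k\kappa^2a(1)^2\,\mathbb P(\mathrm{Bin}(k-1,\frac12)<i)$. This is $\lesssim i^3a(k)^2$, because $a(1)\le\kappa ka(k)$ and the probability is exponentially small in $k$ when $i\le k/4$. So we may take $\Gamma=\sum_i|\mu_{(i)}-U(k)|/(i^3a(k))$.

*Separation.* Let $i_0$ be the largest $i$ with $s_i\notin[i,4i]$, or 0 if there is none. By Chernoff's bound, it has exponential tails. Fix $\rho\le k-9$ and put $h=\max\{\rho,i_0+1\}$, so that $s_i\le4\max\{i,h\}$ for all $i$.

- If $i\ge8h$, then $\mu_{(\rho)}-\mu_{(i)}\ge d:=q(4h)-q(i)$. By (14), $d\gtrsim a(k)/h$. Hence $\Delta_i=\Delta_{4h}+d\lesssim h^2d$.
- If $\rho+9\le i<8h$, then $\Delta_i\lesssim ha(k)$. By (14), $\mu_{(\rho)}-\mu_{(i)}\gtrsim a(k)(s_{\rho+9}-s_\rho)/h^2$.

In both cases $\mu_{(\rho)}-\mu_{(i)}\ge\Delta_i/\Xi_\rho$, where $\Xi_\rho=Ch^3(1+1/(s_{\rho+9}-s_\rho))$. The spacing has the law of $s_9$, and $\mathbb P(s_9\le x)\le x^9$. So $\|\Xi_\rho\|_8\lesssim\rho^3$ by Hölder's inequality. Take $\Xi=1+\sum_\rho\rho^{-5}\Xi_\rho$.

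*Top gap.* Let $q(s')$ be the maximum of $k-1$ of the draws. By (14), the density above it is $\lesssim(1+s')^2/(ka(k))$. Since $\mathbb E(1+s')^2\lesssim1$, the remaining draw lands in $[q(s'),q(s')+x]$ with probability $\lesssim x/(ka(k))$. Sum over the $k$ choices of that draw. ∎

## B Proof of Proposition 2

Let $Z_{j,i}=2^j(X_{j,i}-\mu_i)$. Let $W_j$ be the sum of the ten variables from (K1) in phase $j$ and the ten errors $2^j|Y_{j,l}-\mu_{p_{j,l}}|$. Given the past, these variables have sub-Gaussian tails with absolute constants that do not depend on $c_0$. They are zero for phases that are not played.

**Lucky arms.** Call arm $i$ *unlucky* if $X_{j,i}<\mu_i-\varepsilon_j/2$ in some phase where it is active, and *lucky* otherwise. In phase $j$, this event has conditional probability at most
$$\delta_j=e^{-c_0^2L_j/8}\le\big(B_j/(c_0b)\big)^{c_0^2/8}.$$
The charges of the played phases sum to at most $b$. So, over these phases, $\sum_j\delta_j\le\min\{1/c_0,(B/b)^6\}$.

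Let $V$ count the unlucky events among the best $\rho$ arms. Their conditional probabilities sum to at most $\rho/c_0$, so the usual exponential supermartingale gives $\mathbb Ee^V\le e^{2\rho/c_0}$. Let $Q'$ be the rank of the tenth best lucky arm, with $Q'=\infty$ if there is none. Then $\mathbb P(Q'>\rho)\le\mathbb P(V\ge\rho-9)\le e^{9-\rho/2}$ for $\rho\le k$. We take $Q=\min\{Q',k\}$.

If a lucky arm is eliminated in phase $j$, its mean is below $m_j-\varepsilon_j/2$. Therefore
$$v_j:=\max\{m_{j-1},\max_{i\in\mathcal A_j}\mu_i\}\ge\mu_{(Q)}.$$
By (K1), $m_j\ge v_j-\varepsilon_j-2^{-j}W_j$. So every $i\in\mathcal A_{j+1}$ satisfies
$$v_j-\mu_i\le2\varepsilon_j+2^{-j}(W_j+|Z_{j,i}|).\tag{15}$$
Let $Q_j\le Q$ be the smallest rank with $\mu_{(Q_j)}\le v_j$. All active arms have rank at least $Q_j$. By Lemma 1(c), all but at most nine active ranks $i$ satisfy
$$v_j-\mu_{(i)}\ge\Delta_i/(Q^5\Xi).\tag{16}$$

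**Part (a).** For $\lambda\ge1$, let $\nu_j(\lambda)$ count the ranks $i$ with
$$\Delta_i/\lambda\le4c_02^{-j}\sqrt{\log(e+b/(2^ji))}.$$
These ranks form an initial segment. Write $\nu_j=\nu_j(Q^5\Xi)$. If $N_j>\nu_j$, then $\Delta_i/(Q^5\Xi)>4\varepsilon_j$ for every $i>\nu_j$. By (15), such an arm that satisfies (16) survives only if $W_j+|Z_{j,i}|\ge2c_0$.

Let $\eta_j\in[0,1]$ be the fraction of active arms with $W_j+|Z_{j,i}|\ge2c_0$. Its conditional mean tends to zero, uniformly, as $c_0\to\infty$. In all cases $N_{j+1}\le\nu_j+9+\eta_jN_j$. Let $N_j'=N_j$ if phase $j$ is charged, and $N_j'=0$ otherwise. A charged phase has at least ten arms, so
$$N'_{j+1}\le10\nu_j+10\eta_jN'_j.$$
The function $\varphi_b$ is increasing and subadditive, and $\varphi_b(\eta x)\le\sqrt\eta\,\varphi_b(x)$ for $\eta\le1$. For large $c_0$, it follows that
$$\|\varphi_b(2^{j+1}N'_{j+1})\|_6\le20\|\varphi_b(2^j\nu_j)\|_6+\tfrac12\|\varphi_b(2^jN'_j)\|_6,$$
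$$\|4^{j+1}N'_{j+1}\|_2\le40\|4^j\nu_j\|_2+\tfrac12\|4^jN'_j\|_2.$$

Now fix $\lambda$ and $i$, and put $x=\Delta_i/\lambda$ and $l=\log(e+bx/i)$. If $i\le\nu_j(\lambda)$, then $2^j\le4c_0\sqrt l/x$, as one sees by treating $2^j\ge1/x$ and $2^j<1/x$ separately. Over these $j$, the sum of $\varphi_{b/i}(2^j)$ is $O(l/x)$ and the sum of $4^j$ is $O(l/x^2)$. Since $\varphi_b(2^j\nu)\le\sum_{i\le\nu}\varphi_{b/i}(2^j)$,
$$\sum_j\varphi_b(2^j\nu_j(\lambda))\lesssim\lambda H(k,b),\qquad\sum_j4^j\nu_j(\lambda)\lesssim\lambda^2H(k,b)/a.$$
Sum the two recursions over $j$, and split the norms of the $\nu_j$ terms according to the value of $Q$. Its exponential tail gives $\|B\|_6\lesssim\varphi_b(k)+\Xi H(k,b)$ and $\|\tau\|_2\lesssim k+\Xi^2H(k,b)/a$. Since $a\lesssim D(k)$, this proves (a).

**Part (b).** An abort implies $B>b$. The best arm is eliminated only if it is unlucky, or if $Y_{j,1}-\varepsilon_j>\mu_{p_{j,1}}$ for some $j$. Each of these three events has probability at most $\mathbb E(B/b)^6$.

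**Part (c).** Every tournament in phase $j$ has at least $N_j/10$ arms. Let $z'$ be a level determined by the means and by the history before phase $j$. By (K2), the conditional expected shortfall of the whole phase below $z'$ is $O(4^j\sum_{i\in\mathcal A_j}(z'-\mu_i)_+)$.

In phase 0, take $z'=z$. In phase $j\ge1$, use
$$(z-\mu_i)_+\le(z-\mu_{(Q)})_++(v_{j-1}-\mu_i)_+$$
and take $z'=v_{j-1}$. By (15), the second term contributes $O(\mathbb E[B_{j-1};\text{ phase }j-1\text{ is played}])$. The played charges sum to at most $\min\{B,b\}$.

**Part (d), upper bounds.** Define the errors
$$E_1=\sum_j(Y_{j,1}-\varepsilon_j-\mu_{p_{j,1}})_+,\qquad E_2=\mathbf 1\{Q'=\infty\}\sum_j\sum_{i\in\mathcal A_j}(\mu_i-X_{j,i}-\varepsilon_j/2)_+.$$
Played phases have $2^j\le b$ and $N_jL_j\ge L_j+\log N_j\ge\log(b/2^j)$. By the Gaussian tail bound, term $j$ of $E_1$ has $L^8$ norm $O(2^{-j}(2^j/b)^2)$. Hence $\|E_1\|_8=O(1/b)$.

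Likewise, each term of the double sum has $L^{16}$ norm $O(2^{-j}(2^jk/b)^2)$, for a total of $O(k^3/b)$. Since $\mathbb P(Q'=\infty)\le e^{9-k/2}$, also $\|E_2\|_8=O(1/b)$.

Suppose there is no abort. If $Q'<\infty$, let $j$ be the first phase that eliminates one of the ten best lucky arms. Otherwise, let $j$ be the first phase that eliminates any arm. In both cases, ten arms of rank at most $Q$ are active in phase $j$. Since $m_j\le\mu_{(1)}+E_1$, the elimination implies
$$2^{-j}\le\varepsilon_j\le\xi:=2(\mu_{(1)}-\mu_{(Q)}+E_1+E_2).$$
By (K1), every $Y_{j,l}$ is at least $\mu_{(Q)}-2^{-j}W_j$. Therefore
$$\hat a\le3\xi+\sum_{j'}2^{-j'}W_{j'}\mathbf 1\{2^{-j'}\le\xi\}.$$
Put $\xi_0=\Gamma a+1/b$. Then $\|\xi\|_8=O(\xi_0)$. By Cauchy–Schwarz and Markov's inequality, the sum has $L^2$ norm
$$O\Big(\sum_{j'}2^{-j'}\min\{1,(2^{j'}\xi_0)^2\}\Big)=O(\xi_0).$$

The winner has mean at least $\mu_{(Q)}-E_1$. This is trivial if $Q'=\infty$, and otherwise follows from $m_j>\mu_{(Q)}$. So $(U(k)-\mu_{\rm winner})_+\le Q^3\Gamma a+E_1$. All constants in these upper bounds are absolute.

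**Part (d), lower bound.** Let $d=\Delta_1/\Xi$. By (16), in every phase one of the ten arms $p_{j,l}$ has mean at most $v_j-d/Q^5$. So term $j$ in the definition of $\hat a$ is at least $d/Q^5-2^{1-j}W_j$. It is also at least $\varepsilon_j\ge2^{-j}$. Hence, for $t\ge1$,
$$\mathbb P(\text{no abort},\ \hat a\le d/t^2)\le\mathbb P(Q^5\ge t/3)+\sum_{j:\,2^jd\ge t^2}\mathbb P(W_j\ge2^jd/t).$$
The right side decays faster than any power of $t$. Thus $\|1/\hat a\|_6\lesssim1/d\lesssim\Xi/a$.

**Part (e).** Let $\Sigma=\sum_i(\mu_{(1)}-\mu_{(i)})$ and $W'=W_0+k^{-1}\sum_i|Z_{0,i}|$. Then $|S-k-\Sigma|\le kW'$, which gives the first bound. Since $S\ge k$, it also gives $\Sigma\le S(1+W')$. By Lemma 1, $\Sigma\ge\sum_{i\ge10}\Delta_i/\Xi\gtrsim kD(k)/\Xi$, which gives the second. ∎

## C Derivation of (2)

This is the standard analysis of MOSS. Let $Z\ge0$ be the largest amount by which the index of the best arm falls below its mean. Lemma 9.3 of Lattimore and Szepesvári (2020) gives $\mathbb P(Z\ge x)\le15/(nx^2)$ for all $x>0$.

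After its first pull, an arm with $\gamma_i>\max\{2Z,n^{-1/2}\}$ is pulled only when its index exceeds its mean by $\gamma_i/2$. By the Gaussian tail bound, the expected number of sample sizes at which this happens is $O(1+\log(e+n\gamma_i^2)/\gamma_i^2)$.

All other arms together cost at most $2nZ\,\mathbf 1\{2Z\ge\gamma\}+\sqrt n\,\mathbf 1\{\gamma\le n^{-1/2}\}$. This has expectation $O(\min\{\sqrt n,1/\gamma\})$. Adding the two contributions gives (2). ∎
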